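\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}

\title{A short proof of the Holter--Kuchta--Mardal\\
coupling theorem for saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two saddle point problems in Hilbert spaces that satisfy the Brezzi
conditions and are coercive on the kernels of their interior constraints.
Holter, Kuchta and Mardal proved that identifying their interface multipliers
gives a well-posed problem, with bounds depending only on the constants in these
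conditions, when the common multiplier is sought in the intersection of the two
multiplier spaces. Their proof solves two auxiliary saddle point problems and
applies Brezzi's theorem three times. We give a proof that does neither: we add
the two squared inf-sup conditions and solve a triangular system by the
Lax--Milgram lemma. The bounds are explicit. We also recover their estimates for
the Darcy--Stokes problem and, for Lam\'e ratio at least one, the Stokes--Navier
problem, under their boundary conditions and their inf-sup assumptions on the
subproblems.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the stability of multiphysics problems in which two
saddle point problems are joined by a Lagrange multiplier on an interface.
Holter, Kuchta and Mardal \cite[Theorem~3.1]{HKM} showed how to build a stable
norm for such a problem from stable norms for its two parts, and used it to
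design parameter robust preconditioners. We give a short proof of their theorem
under its original hypotheses. These are the Brezzi conditions for each part and
coercivity of each part on the kernel of its interior constraint.

The Darcy--Stokes problem shows what the theorem is for. A fluid of viscosity
$\mu$ meets a porous medium of conductivity $K$ along an interface $\Gamma$, and
a multiplier $\lambda$ enforces conservation of mass across $\Gamma$. For the
fluid, $\lambda$ is a normal stress, measured in $\mu^{-1/2}H^{-1/2}(\Gamma)$.
For the porous medium it is a pressure trace, measured in
$K^{1/2}H^{1/2}_{00}(\Gamma)$. Neither norm dominates the other uniformly in the
parameters. According to the theorem, the coupled problem should be given the
sum of the two squared norms.

The Darcy--Stokes problem with an interface multiplier was analyzed in
\cite{LSY,GS}, and the abstract theorem is due to \cite{HKM}. The proof there
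first applies Brezzi's theorem \cite{Brezzi} to each subproblem. It then solves
both subproblems with Riesz images of the multipliers as data, and estimates the
solutions to obtain a test function for the coupled inf-sup condition. After the
other three conditions have been checked, Brezzi's theorem is applied again. Hu,
Kuchta, Mardal and Wang \cite[Theorem~2.1]{HKMW} later gave the same argument,
and we know of no other proof of the theorem. Among related frameworks,
\cite{BB} takes the coupled inf-sup condition as a hypothesis, while \cite{GaSa}
characterizes inf-sup conditions on product spaces by decompositions into null
spaces.

Our observation is that no test function has to be constructed. An inf-sup
condition is a lower bound for the norm of a vector, namely the force exerted by
the multipliers. The two subproblems have independent primal spaces, so their
forces are orthogonal and the squared bounds add. The result is the coupled
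inf-sup condition in the intersection norm, with no loss in the constant.
Continuity of the constraints comes from the same addition, and the subproblems
are never solved.

The other ingredients are known. Measuring a multiplier by a dual norm is
standard, see for instance \cite{Zulehner}. The kernel inclusion that gives
coercivity is the one used in \cite{HKM}. The final triangular elimination is
the classical argument of Brezzi \cite{Brezzi}, in the block form found in
\cite[\S2]{KSZ}. It takes three lines here, so we carry it out instead of citing
it.

Section~\ref{sec:prelims} fixes the notation, and Section~\ref{sec:abstract}
contains the theorem and its complete proof. Sections~\ref{sec:DS} and
\ref{sec:SN} deduce the two applications in \cite{HKM}. As in that paper, they
are conditional on assumptions about the subproblems.

\section{Preliminaries}\label{sec:prelims}

All spaces are real Hilbert spaces. We write $(\cdot,\cdot)_X$ for the inner
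product of $X$ and $X'$ for its dual. Duality pairings and $L^2$ inner products
are written $(\cdot,\cdot)$. For $a>0$, the space $aX$ is $X$ with the norm
$a\|\cdot\|_X$. Products and intersections carry the norms
\[
\|(x_1,x_2)\|_{X_1\times X_2}^2=\|x_1\|_{X_1}^2+\|x_2\|_{X_2}^2,
\qquad
\|x\|_{X_1\cap X_2}^2=\|x\|_{X_1}^2+\|x\|_{X_2}^2 .
\]
Spaces that we intersect are, as usual, continuously embedded in a common
Hausdorff vector space, so that the intersection is complete.

Apart from the Riesz representation theorem and orthogonal decomposition, the
main proof uses only the Lax--Milgram lemma \cite[Chapter~6]{Ciarlet}:
\emph{if $a$ is a bounded bilinear form on $X$ and $a(v,v)\ge c\|v\|_X^2$ for
all $v\in X$, where $c>0$, then for every $\ell\in X'$ there is a unique
$x\in X$ with $a(x,\cdot)=\ell$, and $c\|x\|_X\le\|\ell\|_{X'}$.}

In operator preconditioning \cite{MW}, an isomorphism $\cA:W\to W'$ is
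preconditioned by the Riesz map $W'\to W$. This map is an isometry, so the
resulting condition number is
$\|\cA\|_{\cL(W,W')}\|\cA^{-1}\|_{\cL(W',W)}$. Robustness thus amounts to
bounding these two norms independently of the parameters.

The mechanism of the proof can already be seen with scalar unknowns.

\begin{example}[Origin of the intersection norm]
Let $V_i=\sqrt{a_i}\,\R$ with $a_i>0$, $i=1,2$. A multiplier $\lambda\in\R$ acts
on $V_i$ by $v_i\mapsto\lambda v_i$, and this functional has squared norm
$\lambda^2/a_i$. The natural multiplier space for the $i$th problem is therefore
$\Lambda_i=a_i^{-1/2}\R$. On $V_1\times V_2$ the multiplier acts by
$(v_1,v_2)\mapsto\lambda(v_1+v_2)$, with squared norm
$\lambda^2/a_1+\lambda^2/a_2=\|\lambda\|_{\Lambda_1\cap\Lambda_2}^2$.
\end{example}

\section{Abstract framework}\label{sec:abstract}

For $i=1,2$, let $A_i:V_i\to V_i'$, $B_i:V_i\to Q_i'$ and
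$T_i:V_i\to\Lambda_i'$ be linear. The $i$th subproblem is given by the operator
\[
\begin{pmatrix}A_i&B_i'&T_i'\\ B_i&&\\ T_i&&\end{pmatrix}
\quad\text{on } V_i\times Q_i\times\Lambda_i ,
\]
where $B_i$ is the interior constraint and $T_i$ the interface constraint. The
hypotheses are that, for positive constants $\alpha_i,C_i,\beta_i,D_i$,
\begin{subequations}\label{eq:hyp}
\begin{align}
(A_iv,v)&\ge\alpha_i\|v\|_{V_i}^2
  &&\forall v\in\ker B_i,\label{eq:coer}\\
(A_iu,v)&\le C_i\|u\|_{V_i}\|v\|_{V_i}
  &&\forall u,v\in V_i,\label{eq:Abd}
\end{align}
and that, for all $q\in Q_i$ and $\xi\in\Lambda_i$,
\begin{equation}\label{eq:infsup}
\beta_i\bigl(\|q\|_{Q_i}^2+\|\xi\|_{\Lambda_i}^2\bigr)^{1/2}
\le\sup_{\|v\|_{V_i}\le1}\bigl[(B_iv,q)+(T_iv,\xi)\bigr]
\le D_i\bigl(\|q\|_{Q_i}^2+\|\xi\|_{\Lambda_i}^2\bigr)^{1/2}.
\end{equation}
\end{subequations}
These are conditions (3.3), (3.2b) and (3.2c)--(3.2d) of \cite{HKM}, with the
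misprinted squares in (3.2b) removed. The remaining condition (3.2a) of that
paper, coercivity on $\ker B_i\cap\ker T_i$, follows from \eqref{eq:coer}. The
operators $A_i$ need not be symmetric or semidefinite.

To state the coupled problem, put
\[
V=V_1\times V_2,\qquad
M=Q_1\times Q_2\times(\Lambda_1\cap\Lambda_2),\qquad W=V\times M .
\]
Given $f=(f_1,f_2)\in V'$ and $g=(g_1,g_2,h)\in M'$, we seek $u=(u_1,u_2)\in V$
and $m=(p_1,p_2,\lambda)\in M$ such that
\begin{equation}\label{eq:coupled}
\cA\begin{pmatrix}u\\ m\end{pmatrix}:=
\begin{pmatrix}
A_1&&B_1'&&T_1'\\
&A_2&&B_2'&T_2'\\
B_1&&&&\\
&B_2&&&\\
T_1&T_2&&&
\end{pmatrix}
\begin{pmatrix}u_1\\u_2\\p_1\\p_2\\\lambda\end{pmatrix}
=\begin{pmatrix}f_1\\f_2\\g_1\\g_2\\h\end{pmatrix}.
\end{equation}
We abbreviate $A=\operatorname{diag}(A_1,A_2)$ and
\[
\alpha=\min_i\alpha_i,\quad \beta=\min_i\beta_i,\quad
C=\max_iC_i,\quad D=\max_iD_i,\quad \kappa=1+C/\beta .
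\]
The following is \cite[Theorem~3.1]{HKM}, with the constants made explicit.

\begin{theorem}\label{thm:main}
If \eqref{eq:hyp} holds for $i=1,2$, then $\cA:W\to W'$ is an isomorphism, and
\[
\|\cA\|_{\cL(W,W')}\le C+D,\qquad
\|\cA^{-1}\|_{\cL(W',W)}\le\frac{\kappa^2}{\alpha}+\frac{1+\kappa}{\beta}.
\]
\end{theorem}

\begin{proof}
For $n=(q_1,q_2,\xi)\in M$, define $Gn=(G_1n,G_2n)\in V$ by
\[
(G_in,v)_{V_i}=(B_iv,q_i)+(T_iv,\xi)\qquad\forall v\in V_i .
\]
Then \eqref{eq:coupled} reads
\begin{equation}\label{eq:weak}
(Au,v)+(Gm,v)_V=(f,v),\qquad (u,Gn)_V=(g,n)
\qquad\forall v\in V,\ n\in M .
\end{equation}
The supremum in \eqref{eq:infsup} with $q=q_i$ is $\|G_in\|_{V_i}$. Squaring
\eqref{eq:infsup} and adding over $i=1,2$, we get
\begin{equation}\label{eq:key}
\beta\|n\|_M\le\|Gn\|_V\le D\|n\|_M .
\end{equation}
With \eqref{eq:Abd}, this gives $\|\cA\|\le C+D$. It also shows that $G$ maps
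$M$ bijectively onto a closed subspace $Y$ of $V$. Every $v\in Y^\perp$ is
orthogonal to all $G(q_1,q_2,0)$, so it lies in $\ker B_1\times\ker B_2$. By
\eqref{eq:coer}, $A$ is coercive on $Y^\perp$ with constant $\alpha$.

Write $u=y+z$ with $y\in Y$ and $z\in Y^\perp$, and put $x=Gm\in Y$. Then
\eqref{eq:weak} is equivalent to the triangular system
\begin{align*}
(y,v)_V&=(g,G^{-1}v) &&\forall v\in Y,\\
(Az,v)&=(f-Ay,v) &&\forall v\in Y^\perp,\\
(x,v)_V&=(f-A(y+z),v) &&\forall v\in Y.
\end{align*}
By the Lax--Milgram lemma, these equations have unique solutions $y$, $z$, $x$
in turn. Thus $\cA$ is bijective. For $\|(f,g)\|_{W'}\le1$, the lemma and
\eqref{eq:key} give
\[
\beta\|y\|_V\le1,\qquad
\alpha\|z\|_V\le1+C\|y\|_V\le\kappa,\qquad
\beta\|m\|_M\le\|x\|_V\le1+C\|u\|_V .
\]
Hence
$\|u\|_V+\|m\|_M\le1/\beta+\kappa\|u\|_V
\le1/\beta+\kappa(1/\beta+\kappa/\alpha)$.
\end{proof}

The first paragraph of the proof already yields the Brezzi conditions for
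\eqref{eq:coupled}, so a reader willing to quote \cite{Brezzi} may stop there.
The inf-sup constant in \eqref{eq:key} is $\min_i\beta_i$, whereas the one
obtained in \cite{HKM,HKMW} comes from the stability estimates for the
subproblems and also involves $\alpha_i$ and $C_i$.

In \cite{HKM} the datum $h$ is measured in $\Lambda_1'+\Lambda_2'$. The theorem
covers this case, because any splitting $h=h_1+h_2$ with $h_i\in\Lambda_i'$
satisfies
$\|h\|_{(\Lambda_1\cap\Lambda_2)'}^2\le
\|h_1\|_{\Lambda_1'}^2+\|h_2\|_{\Lambda_2'}^2$
by the Cauchy--Schwarz inequality.

\begin{remark}[Several subproblems]
The coupling enters only through the fact that $M$ is isometric to a closed
subspace of $\prod_i(Q_i\times\Lambda_i)$ containing $\prod_i(Q_i\times\{0\})$.
For any finite number of subproblems satisfying \eqref{eq:hyp} and any such
subspace, define $G$ componentwise. The same proof then gives the same bounds
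for \eqref{eq:weak}, independently of the number of subproblems.
\end{remark}

\section{Robust preconditioning of the Darcy--Stokes system}\label{sec:DS}

Let $\Omega_f,\Omega_p\subset\R^2$ be disjoint bounded Lipschitz domains with
interface $\Gamma$, unit normal $\mathbf n$ and unit tangent
$\boldsymbol\tau$. As in \cite{HKM}, the rest of each boundary consists of a
Dirichlet part and a Neumann part, both of positive measure, and $\Gamma$ meets
only the Neumann parts. The subscript $0,D$ indicates homogeneous essential
conditions on the Dirichlet part, and the trace spaces are those of
\cite[\S2]{HKM}. With $\epsilon(v)$ the symmetric gradient, Korn's inequality
\cite[Chapter~6]{Ciarlet} provides $c_0\in(0,1]$, depending only on the
geometry, such that on either domain
\begin{equation}\label{eq:korn}
c_0\|v\|_{\bH^1}^2\le\|\epsilon(v)\|_{L^2}^2\le\|\nabla v\|_{L^2}^2
\qquad\forall v\in\bH^1_{0,D}.
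\end{equation}

Let $\mu,K>0$, and let $\gamma>0$ be the friction coefficient in the
Beavers--Joseph--Saffman condition (denoted $D$ in \cite{HKM}). Let $V_1$ be
$\bH^1_{0,D}(\Omega_f)$ with squared norm
$\mu\|v\|_{\bH^1}^2+\gamma\|v\cdot\boldsymbol\tau\|_{L^2(\Gamma)}^2$, let
$V_2=K^{-1/2}\bH_{0,D}(\operatorname{div},\Omega_p)$, and let
\begin{align*}
Q_1&=\mu^{-1/2}L^2(\Omega_f), & \Lambda_1&=\mu^{-1/2}H^{-1/2}(\Gamma),\\
Q_2&=K^{1/2}L^2(\Omega_p),    & \Lambda_2&=K^{1/2}H^{1/2}_{00}(\Gamma).
\end{align*}
The Darcy--Stokes operator is \eqref{eq:coupled} with $B_i=\nabla\cdot$,
$T_1v=v\cdot\mathbf n$, $T_2v=-v\cdot\mathbf n$ and
\[
(A_1u,v)=\mu(\nabla u,\nabla v)
+\gamma(u\cdot\boldsymbol\tau,v\cdot\boldsymbol\tau)_\Gamma,
\qquad (A_2u,v)=K^{-1}(u,v).
\]

\begin{assumption}[Stokes and Darcy subproblems]\label{ass:DS}
Condition \eqref{eq:infsup} holds for $i=1,2$ with constants independent of
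$\mu$, $K$ and $\gamma$.
\end{assumption}

This is part of \cite[Assumptions~4.1 and 4.2]{HKM}. The normalization
$\gamma=1$ made there is no restriction, since by scaling the best constants for
$i=1$ depend on the parameters only through $\gamma/\mu$. The verification of
these assumptions is taken up in \cite[Lemmas~3.1 and 3.3]{HKMW}.

\begin{theorem}[{\cite[Theorem~4.1]{HKM}}]
Under Assumption~\ref{ass:DS}, the Darcy--Stokes operator is an isomorphism
$W\to W'$. It and its inverse are bounded independently of $\mu$, $K$ and
$\gamma$.
\end{theorem}

\begin{proof}
We have $C_1=C_2=1$, and \eqref{eq:korn} gives $\alpha_1=c_0$. On divergence
free fields $(A_2v,v)=\|v\|_{V_2}^2$, so $\alpha_2=1$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\section{Robust preconditioning of the Stokes--Navier system}\label{sec:SN}

Keep the geometry of Section~\ref{sec:DS}, and let $\Omega_p$ be a linearly
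elastic solid with unit shear modulus and Lam\'e ratio $\eta$. With viscosity
$\mu>0$ and time step $k>0$, take
\begin{align*}
V_1&=\mu^{1/2}\bH^1_{0,D}(\Omega_f), & Q_1&=\mu^{-1/2}L^2(\Omega_f),
  & \Lambda_1&=k\mu^{-1/2}\bH^{-1/2}(\Gamma),\\
V_2&=\bH^1_{0,D}(\Omega_p), & Q_2&=L^2(\Omega_p),
  & \Lambda_2&=\bH^{-1/2}(\Gamma).
\end{align*}
Thus $\Lambda_1\cap\Lambda_2=(1+k^2/\mu)^{1/2}\bH^{-1/2}(\Gamma)$. With $T$ the
trace on $\Gamma$, set $B_i=\nabla\cdot$, $T_1=kT$, $T_2=-T$ and
\[
(A_1u,v)=2\mu(\epsilon(u),\epsilon(v)),\qquad
(A_2u,v)=2(\epsilon(u),\epsilon(v)).
\]
The Stokes--Navier operator $\cA_\eta$ is obtained from \eqref{eq:coupled} by
adding $-\eta^{-1}p_2$ to the fourth row.

\begin{assumption}[Stokes and Navier subproblems]\label{ass:SN}
Condition \eqref{eq:infsup} holds for $i=1,2$ when $\mu=k=1$.
\end{assumption}

The upper bound is the trace theorem. The lower bound follows from the stability
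estimate in \cite[Assumption~5.1]{HKM}, used on both domains as in that paper:
$(0,q,\xi)$ solves the subproblem with load $B_i'q+T_i'\xi$ and all other data
zero.

The term $-\eta^{-1}p_2$ is handled in \cite{HKM} by a theorem of Braess
\cite{Braess}. Given \eqref{eq:key}, the usual Schur complement elimination is
enough.

\begin{theorem}[{\cite[Theorem~5.2]{HKM}}]
Under Assumption~\ref{ass:SN}, $\cA_\eta:W\to W'$ is an isomorphism. It and its
inverse are bounded independently of $\mu>0$, $k>0$ and $\eta\ge1$.
\end{theorem}

\begin{proof}
By scaling, \eqref{eq:infsup} holds with the same constants for all $\mu$ and
$k$, and therefore so does \eqref{eq:key}. We have $C=2$, so
$\|\cA_\eta\|\le C+D+1$. By \eqref{eq:korn}, $A$ is coercive on all of $V$ with
$\alpha=2c_0$, and hence invertible.

For $m\in M$, define $u_m\in V$ by $Au_m=(Gm,\cdot)_V$. The first two rows of
the system say that $u=A^{-1}f-u_m$, and the other rows become
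\[
s(m,n):=(u_m,Gn)_V+\eta^{-1}(p_2,q_2)=(A^{-1}f,Gn)_V-(g,n)
\qquad\forall n\in M .
\]
The form $s$ is bounded. Since $\|Gm\|_V\le C\|u_m\|_V$, \eqref{eq:key} gives
\[
s(m,m)\ge(Au_m,u_m)\ge\alpha\|u_m\|_V^2\ge\alpha\beta^2C^{-2}\|m\|_M^2 .
\]
By the Lax--Milgram lemma there is a unique solution, and it satisfies
\[
\|m\|_M\le\frac{C^2}{\alpha\beta^2}
\Bigl(\frac{D}{\alpha}\|f\|_{V'}+\|g\|_{M'}\Bigr),\qquad
\|u\|_V\le\frac{\|f\|_{V'}+D\|m\|_M}{\alpha}. \qedhere
\]
\end{proof}

\end{document}
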